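\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=black,linkcolor=blue]{hyperref}

\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\proph{\mathbf{PROPH}}
\newcommand\eproph{\mathbf{EPROPH}}
\newcommand\Ex{\mathbb{E}}
\newcommand\F{\mathbb{F}}
\newcommand\cB{\mathcal{B}}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\Span{span}

\begin{document}
\title{From the Structural Hypothesis to Non-Adaptive Matroid Prophet
Inequalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pashkovich and Sayutina showed that, subject to the Structural Hypothesis of
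Geelen, Gerards and Whittle, every proper minor-closed class of matroids
representable over a prime field has a constant-competitive non-adaptive
prophet inequality.

We give a short proof under the same hypothesis. The mechanism draws disjoint
sets of items at random, so that no item of one set is spanned by the other
sets, and uses the classical single-item threshold on each set. Once this
mechanism is analyzed, the proof makes no further mention of values,
thresholds or arrival orders. The same argument gives, unconditionally, ratio
$32$ for regular matroids and $2\mathrm{e}k$ for $k$-column sparse matroids
with $k\ge2$.
\end{abstract}

\section{Introduction}

In the \emph{prophet inequality problem}, items with independent non-negative
random values are shown to a \emph{gambler} one at a time. The gambler knows
the distributions and has to take or leave each item on the spot. The benchmark
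is a \emph{prophet}, who sees all the values before choosing. If only one item
may be taken, the gambler can earn half of the prophet's expected
value~\cite{KS77}, and one fixed threshold suffices for this~\cite{SC84}.

In the \emph{matroid} version, the items taken must form an independent set of
a given matroid. Kleinberg and Weinberg~\cite{KW12} obtained the factor $2$ for
all matroids, with thresholds that react to earlier decisions. Thresholds can
also be fixed in advance if the gambler may enforce a stricter feasibility
constraint, or \emph{subconstraint}~\cite{FSZ21,KP26}. A \emph{non-adaptive}
mechanism has neither freedom: it fixes the thresholds and then has to take
every feasible item that reaches its threshold. Such mechanisms are not
constant-competitive on general matroids~\cite{FSZ21}. On graphic matroids,
Chawla, Goldner, Karlin and Miller~\cite{CGKM20} achieved ratio $32$, which
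Jiang~\cite{Jia26} lowered to $8$.

Pashkovich and Sayutina~\cite{PS23} obtained a constant ratio for every proper
minor-closed class over a prime field, assuming the Structural Hypothesis of
Geelen, Gerards and Whittle. Their theorem is the subject of this paper.

\subsection{Our results}

Our main contribution is a new proof of the following theorem. The hypothesis
is stated in Section~\ref{sec:final}, in the form used in~\cite{PS23}.

\begin{theorem}[\textbf{Minor-Closed Classes}~{\cite[Theorem~8]{PS23}}]
\label{thm:main}
Assume the Structural Hypothesis~\ref{hyp}. Let $p$ be a prime and let
$\mathcal M$ be a proper minor-closed class of $\F_p$-representable matroids.
Then $\mathcal M$ has a constant-competitive non-adaptive mechanism.
\end{theorem}

In terms of the parameters $k,n,t$ that the hypothesis provides for
$\mathcal M$, our ratio is $2p^k\max\{4(t+1),\,p^{p^{3n}}\}$. The ratio
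in~\cite{PS23} is $p^{k+1}\max\{32\cdot3^t,\,p^{p^{3n}}\}$.

The next two theorems are by-products and do not need the hypothesis. The
corresponding ratios in~\cite{PS23} are $2^{k+2}k$ and $256$.

\begin{theorem}[\textbf{$k$-Column Sparse Matroids}]\label{thm:column}
For $k\ge2$, the $k$-column sparse matroids have a $2\mathrm{e}k$-competitive
non-adaptive mechanism.
\end{theorem}

\begin{theorem}[\textbf{Regular Matroids}]\label{thm:regular}
Regular matroids have a $32$-competitive non-adaptive mechanism.
\end{theorem}

\section{Comparison to known results}

The only earlier proof of Theorem~\ref{thm:main} that we know is the one
in~\cite{PS23}. It builds a new mechanism for each construction that occurs in
the hypothesis. We use one mechanism throughout, and the constructions act on a
combinatorial object, which we call a \emph{shielding}. This saves work in
three places.
\begin{itemize}
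\item Column sparse matroids no longer need the ex-ante relaxation, the
coupling with Bernoulli values, or the orientation of a hypergraph.
\item Lifts and projections no longer need two separate mechanisms, each
analyzed by comparing gamblers on different matroids. It is enough to observe
that a lift or projection destroys at most one of our sets.
\item Tree decompositions no longer need prophet inequalities for contractions
or an induction over mechanisms. One random linear map per node turns the
decomposition into a direct sum.
\end{itemize}
Besides the hypothesis and elementary matroid theory, our proof of
Theorem~\ref{thm:main} quotes two results: the partition theorem of
Edmonds~\cite{Edm65} and the density bound of Geelen~\cite{Gee11}. Both also
appear in~\cite{PS23}. No prophet inequality is quoted.

Several ideas come from earlier work. Shieldings strengthen the
\emph{partition property} of Babaioff et al.~\cite{BDG09}, which is known to
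give prophet inequalities when subconstraints are allowed~\cite{CFPP21}. On
graphic matroids our mechanism is that of Jiang~\cite{Jia26}, up to the choice
of the single-item threshold, and Lemmas~\ref{lm:reduction} and~\ref{lm:column}
generalize that analysis. Random vertex cuts were used before that
in~\cite{BDG09,CGKM20,PS23}. Lemma~\ref{lm:sparse} restates an argument of
Soto~\cite{Sot13}. The division of the proof into pieces, perturbations and
gluing is due to Huynh and Nelson~\cite{HN20}, who built on Dinitz and
Kortsarz~\cite{DK14}. The idea of paying for a projection with a single-item
rule is also from~\cite{HN20}. Finally, \cite[Lemma~8]{PS23} uses the
finiteness of the field to find a large set whose span avoids a small subspace.
The random kernel in Lemma~\ref{lm:tree} is a shorter way to do this.

\section{Preliminaries}

\subsection{Prophet inequality}

Let $M$ be a matroid on a finite set $E$ of items, and let $X_e$, $e\in E$, be
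independent non-negative random variables with finite means.\footnote{Loops
play no role, and if a non-loop has infinite mean then the gambler gets
infinite expected value from that item alone.} We write $\proph_M$ for the
maximum of $\sum_{e\in I}X_e$ over the independent sets $I$, and $\eproph_M$
for its expectation. A mechanism is \emph{$\alpha$-competitive} on $M$ if, for
all distributions, the accepted items have expected total value at least
$\eproph_M/\alpha$ under an adversarial arrival order. Our bounds hold even if
the adversary sees all values and thresholds before choosing the order.

\subsection{Non-adaptive mechanism}

A \emph{non-adaptive mechanism} chooses thresholds
$T_e\in\mathbb R\cup\{+\infty\}$ before any value is revealed. As
in~\cite{PS23}, the choice may be random. An arriving item $e$ is accepted
exactly when $X_e\ge T_e$ and $e$ is not spanned in $M$ by the items accepted
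before it.

\subsection{Matroids}

We follow the notation of~\cite{Oxl06}. Thus $r_M$ and $\cl_M$ denote rank and
closure, and $M|S$, $M\setminus x$ and $M/x$ denote restriction, deletion and
contraction. The \emph{simplification} of $M$ is its restriction to a set of
representatives of the parallel classes of non-loops. We put
\[
\sqcap_M(A,A'):=r_M(A)+r_M(A')-r_M(A\cup A'),\qquad
\lambda_M(A):=\sqcap_M(A,E\setminus A).
\]
If $M$ is represented by vectors $\phi(e)$, $e\in E$, then $\sqcap_M(A,A')$ is
the dimension of $\Span\phi(A)\cap\Span\phi(A')$.

A matroid is \emph{$k$-column sparse} if it is represented, over some field, by
a matrix with at most $k$ nonzero entries per column. It is
\emph{$\gamma$-sparse} if $|A|\le\gamma\,r_M(A)$ for all $A\subseteq E$.

\subsection{Reduction to shieldings}

\begin{definition}
Let $\cB$ be a family of disjoint subsets of $E$, called \emph{blocks}, with
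union $U$. For $A\subseteq E$, let $h_{\cB}(A)$ be the number of blocks that
meet $A$.
\begin{itemize}
\item The family $\cB$ is \emph{shielded} in $M$ if
$B\cap\cl_M(U\setminus B)=\varnothing$ for every block~$B$.
\item For $\alpha\ge1$, an \emph{$\alpha$-shielding} of $M$ is a random
shielded family $\cB$ such that
\begin{equation}\label{eq:shield}
\Ex[h_{\cB}(A)]\ge r_M(A)/\alpha\qquad\text{for all }A\subseteq E.
\end{equation}
\end{itemize}
\end{definition}

Since $h_{\cB}$ is monotone, it suffices to check~\eqref{eq:shield} for
independent sets. A shielded family stays shielded when blocks are shrunk or
removed, and we always discard empty blocks. A family of subsets of $S$ is
shielded in $M|S$ if and only if it is shielded in $M$. Hence intersecting all
blocks with $S$ turns an $\alpha$-shielding of $M$ into an $\alpha$-shielding
of $M|S$.

\begin{algorithm}[h]
\caption{The non-adaptive mechanism given by an $\alpha$-shielding}
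\label{alg}
\begin{algorithmic}[1]
\State Draw $\cB$ from the shielding, independently of the values.
\State For every block $B$ and every $e\in B$, set
$T_e:=\frac12\Ex[\max_{f\in B}X_f]$.
\State For every other item $e$, set $T_e:=+\infty$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:reduction}
If $M$ has an $\alpha$-shielding, then Algorithm~\ref{alg} is
$2\alpha$-competitive on~$M$.
\end{lemma}

\begin{proof}
Fix $\cB$ and a block $B$, and let $\tau$ be the threshold on $B$. Call an item
of $B$ \emph{active} if its value is at least $\tau$. When the first active
item of $B$ arrives, all accepted items lie in $U\setminus B$. They do not span
it, so it is accepted.

The usual single-item calculation~\cite{KW12} now applies. In every order, the
value collected from $B$ is at least
\[
\tau\cdot\mathbf 1[B\text{ has an active item}]
+\sum_{e\in B}(X_e-\tau)^+\cdot
\mathbf 1[B\setminus\{e\}\text{ has no active item}].
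\]
Let $\rho$ be the probability that $B$ has an active item. By independence, the
expectation of this expression is at least
\[
\rho\tau+(1-\rho)\sum_{e\in B}\Ex[(X_e-\tau)^+]
\ge\rho\tau+(1-\rho)\Big(\Ex[\max_{e\in B}X_e]-\tau\Big)=\tau.
\]
So the gambler's expected value is at least
$\frac12\Ex\big[\sum_{B\in\cB}\max_{e\in B}X_e\big]$.

Now fix the values and average over $\cB$. Let $I$ be the prophet's set and let
$A_\theta:=\{e:X_e>\theta\}$. By~\eqref{eq:shield},
\[
\Ex_{\cB}\Big[\sum_{B\in\cB}\max_{e\in B}X_e\Big]
=\int_0^\infty\Ex_{\cB}[h_{\cB}(A_\theta)]\,d\theta
\ge\frac1\alpha\int_0^\infty|I\cap A_\theta|\,d\theta
=\frac{\proph_M}{\alpha}.
\]
Taking the expectation over the values completes the proof.
\end{proof}

It remains to construct shieldings.

\section{Graphic and $k$-column sparse matroids}

\begin{lemma}\label{lm:column}
For $k\ge2$, every $k$-column sparse matroid has an $\alpha_k$-shielding, where
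$\alpha_k:=k(1-1/k)^{1-k}$. In particular, every $2$-column sparse matroid, and
so every graphic matroid, has a $4$-shielding.
\end{lemma}

\begin{proof}
Mark each row of the matrix independently with probability $1/k$. For a marked
row $i$, let $B_i$ consist of the columns that are nonzero in row $i$ and zero
in all other marked rows. The columns of the other blocks vanish in row $i$, so
they span no column of $B_i$. Thus the family is shielded.

Let $I$ be an independent set. Its columns contain a nonsingular
$|I|\times|I|$ submatrix. A nonzero term of the determinant assigns distinct
rows $i(e)$ to the columns $e\in I$, with $e$ nonzero in row $i(e)$. With
probability at least $\frac1k(1-\frac1k)^{k-1}=1/\alpha_k$, the row $i(e)$ is
marked and $e\in B_{i(e)}$. Since these rows are distinct,
$\Ex[h_{\cB}(I)]\ge|I|/\alpha_k$.
\end{proof}

As $\alpha_k\le\mathrm{e}k$, Theorem~\ref{thm:column} follows from
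Lemmas~\ref{lm:reduction} and~\ref{lm:column}.

\section{Cographic and gamma-sparse matroids}

Edmonds~\cite{Edm65} proved that, for a positive integer $\gamma$, the ground
set of a $\gamma$-sparse matroid can be partitioned into $\gamma$ independent
sets, some possibly empty.

\begin{lemma}\label{lm:sparse}
Let $\gamma$ be a positive integer. If the simplification of $M$ is
$\gamma$-sparse, then $M$ has a $\gamma$-shielding.
\end{lemma}

\begin{proof}
Partition the simplification into $\gamma$ independent sets and pick one of
them, $J$, uniformly at random. Take as blocks the parallel classes of the
elements of $J$. This family is shielded because $J$ is independent. An
independent set $I$ meets $|I|$ parallel classes, and each of them is a block
with probability $1/\gamma$.
\end{proof}

The following corollary is needed only for regular matroids.

\begin{corollary}\label{cor:cographic}
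Every cographic matroid has a $3$-shielding.
\end{corollary}

\begin{proof}
A simple cographic matroid comes from a connected graph $(V,E)$ with no cut of
one or two edges. Either $|V|=1$ or all degrees are at least $3$, so the rank
$|E|-|V|+1$ is at least $|E|/3$. Restrictions of simple cographic matroids are
again simple and cographic, so Lemma~\ref{lm:sparse} applies with $\gamma=3$.
\end{proof}

\section{Representable matroids}

\subsection{Tree decompositions}

We use the definitions of~\cite{HN20}. A \emph{tree decomposition} of $M$
consists of a tree and a partition of $E$ into \emph{bags} $E_v$, one for each
node $v$. The \emph{thickness} of an edge $uv$ is $\lambda_M(D)$, where $D$ is
the union of the bags on one side of $uv$. The thickness of the decomposition
is the largest thickness of an edge. The decomposition is \emph{full} if every
edge $uv$ has thickness $\sqcap_M(E_u,E_v)$. We call the matroids
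$M|\cl_M(E_v)$ its \emph{pieces}.

\begin{lemma}\label{lm:tree}
Let $M$ be an $\F_p$-representable matroid with a full tree decomposition of
thickness at most $k$. If every piece has an $\alpha$-shielding, then $M$ has a
$p^k\alpha$-shielding.
\end{lemma}

\begin{proof}
Let $\phi$ represent $M$ over $\F_p$ and put $V_v:=\Span\phi(E_v)$. Root the
tree and order its nodes so that parents precede their children. Put
$L_v:=V_u\cap V_v$ if $v$ has parent $u$, and $L_v:=\{0\}$ if $v$ is the root.
Let $D$ be the union of the bags of $v$ and its descendants. Then $L_v$ is
contained in $\Span\phi(D)\cap\Span\phi(E\setminus D)$. By fullness these two
spaces have the same dimension, so they are equal. The bags of the nodes before
$v$ lie in $E\setminus D$, and therefore
\begin{equation}\label{eq:L}
\dim L_v\le k\qquad\text{and}\qquad V_v\cap\sum_{w<v}V_w\subseteq L_v.
\end{equation}

For each node $v$, choose $\pi_v$ uniformly at random among the linear maps
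$V_v\to L_v$ that are the identity on $L_v$. Let $S_v$ be the set of non-loops
$e\in E$ with $\phi(e)\in\ker\pi_v$, so that $S_v\subseteq\cl_M(E_v)$, and let
$S:=\bigcup_vS_v$. Since $\ker\pi_v\cap L_v=\{0\}$, it follows
from~\eqref{eq:L} that the sum of the kernels is direct. Hence the sets $S_v$
are disjoint and $M|S$ is the direct sum of the matroids $M|S_v$.

Every non-loop $e$ lies in $S$ with probability at least $p^{-k}$. Indeed, let
$v$ be the first node with $\phi(e)\in V_v$. Then $\phi(e)\notin L_v$, because
$L_v$ is zero or lies in the space of the parent of $v$. So $\pi_v(\phi(e))$ is
uniform in $L_v$, and it is zero with probability $1/|L_v|\ge p^{-k}$.

Independently of the maps, draw an $\alpha$-shielding $\cB_v$ of each piece.
Let $\cB$ consist of the sets $B\cap S_v$ over all nodes $v$ and all
$B\in\cB_v$. Closure in a direct sum is computed in each summand separately, so
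$\cB$ is shielded. For an independent set $I$, conditioning on the maps gives
\[
\Ex[h_{\cB}(I)]=\sum_v\Ex[h_{\cB_v}(I\cap S_v)]
\ge\sum_v\frac{\Ex|I\cap S_v|}{\alpha}
=\frac{\Ex|I\cap S|}{\alpha}\ge\frac{|I|}{p^k\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
The theorem on tree decompositions in~\cite{PS23} is stated without fullness.
Lemma~\ref{lm:tree} assumes it, as does~\cite[Theorem~13]{HN20}. This costs
nothing here, since the decompositions in the hypothesis of~\cite{PS23} are
full.
\end{remark}

\subsection{Regular matroids}

We use Seymour's decomposition theorem~\cite{Sey80} in the form derived
in~\cite[proof of Corollary~14]{HN20}. Every regular matroid is a restriction
of a matroid $M'$ with a full tree decomposition of thickness at most $2$, in
which each piece is graphic, cographic or a parallel extension of $R_{10}$. The
matroid $M'$ is built from binary matroids by $1$-, $2$- and $3$-sums, so it is
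binary.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The matroid $R_{10}$ is a union of two bases, so it is $2$-sparse. By
Lemmas~\ref{lm:column} and~\ref{lm:sparse} and Corollary~\ref{cor:cographic},
every piece has a $4$-shielding. By Lemma~\ref{lm:tree} with $p=k=2$, the
matroid $M'$ and its restrictions have $16$-shieldings. Now apply
Lemma~\ref{lm:reduction}.
\end{proof}

\subsection{Minor-closed representable matroid families}

\subsubsection{Projections and lifts}

Let $K$ be a matroid on $E\cup\{x\}$, where $x\notin E$ is neither a loop nor a
coloop. Then $K/x$ is a \emph{projection} of $K\setminus x$, and
$K\setminus x$ is a \emph{lift} of $K/x$. For matroids $M$ and $N$ on $E$, the
distance $\dist(M,N)$ is the least number of lifts and projections that
transform one into the other. None of these matroids has to be representable.

\begin{lemma}\label{lm:dist}
If $N$ has an $\alpha$-shielding and $\dist(M,N)\le t$, then $M$ has a
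$(t+1)\alpha$-shielding.
\end{lemma}

\begin{proof}
First consider one step. For all $A\subseteq E$ we have
\[
\cl_{K/x}(A)=\cl_K(A\cup\{x\})\setminus\{x\}\supseteq\cl_{K\setminus x}(A),
\qquad 0\le r_{K\setminus x}(A)-r_{K/x}(A)\le1.
\]
So a shielded family stays shielded under a lift.

Under a projection, it stays shielded after the removal of at most one block.
To see this, let $\cB$ be shielded in $K\setminus x$, with union $U$. If
$x\in\cl_K(U\setminus B)$ for every block $B$, then each set $U\setminus B$
has the same closure in $K/x$ as in $K\setminus x$, and we remove nothing.
Otherwise $x\notin\cl_K(U\setminus B)$ for some block $B$. Then $K/x$ and
$K\setminus x$ have the same restriction to $U\setminus B$, and we remove $B$.

Now carry the shielding of $N$ along the steps from $N$ to $M$. For every $A$,
a step lowers $h_{\cB}(A)-r(A)/\alpha$ by at most $1$: a lift keeps all blocks
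and raises the rank by at most $1$, while a projection removes at most one
block and does not raise the rank. We obtain a random family $\cB'$, shielded
in $M$, with
\[
\Ex[h_{\cB'}(A)]\ge r_M(A)/\alpha-t\qquad\text{for all }A\subseteq E.
\]
With probability $1/(t+1)$ use $\cB'$. Otherwise use the family whose only
block is the set of non-loops of $M$, which is also shielded. If $r_M(A)\ge1$,
then $A$ meets that block, so the expected number of blocks meeting $A$ is at
least
\[
\frac{1}{t+1}\Big(\frac{r_M(A)}{\alpha}-t\Big)+\frac{t}{t+1}
=\frac{r_M(A)}{(t+1)\alpha}.
\]
If $r_M(A)=0$, there is nothing to prove.
\end{proof}

\subsubsection{Minor-closed families theorem}\label{sec:final}

We need the following density bound.

\begin{theorem}[{\cite[Theorem~4.3]{Gee11}}]\label{thm:geelen}
Let $q\ge2$ and $n\ge1$ be integers. A simple matroid of rank $r$ with no
$U_{2,q+2}$ minor and no $M(K_n)$ minor has at most $q^{q^{3n}}r$ elements.
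\end{theorem}

The Structural Hypothesis is due to Geelen, Gerards and Whittle, and was
recorded in~\cite{HN20}. We assume the version in~\cite[Hypothesis~1]{PS23}. We
know of no published proof of it.

\begin{hypothesis}\label{hyp}
For every prime $p$ and every proper minor-closed class $\mathcal M$ of
$\F_p$-representable matroids, there are integers $k,n,t$ with the following
property. Each $M\in\mathcal M$ is a restriction of an $\F_p$-representable
matroid $M'$ with a full tree decomposition of thickness at most $k$, in which
every piece either has no $M(K_n)$ minor or is at distance at most $t$ from a
$2$-column sparse matroid.
\end{hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k,n,t$ from the hypothesis, and put $\gamma:=p^{p^{3n}}$ and
$\alpha:=\max\{4(t+1),\gamma\}$. Let $M\in\mathcal M$, and consider the
decomposition of the corresponding matroid $M'$.

A piece at distance at most $t$ from a $2$-column sparse matroid has a
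$4(t+1)$-shielding by Lemmas~\ref{lm:column} and~\ref{lm:dist}. Any other piece
has no $M(K_n)$ minor. It has no $U_{2,p+2}$ minor either, because a projective
line over $\F_p$ has only $p+1$ points. Applying Theorem~\ref{thm:geelen} to
every restriction of its simplification shows that the simplification is
$\gamma$-sparse. So the piece has a $\gamma$-shielding by
Lemma~\ref{lm:sparse}.

Thus all pieces have $\alpha$-shieldings. By Lemma~\ref{lm:tree}, the matroid
$M'$ has a $p^k\alpha$-shielding, and so does its restriction $M$. By
Lemma~\ref{lm:reduction}, Algorithm~\ref{alg} is $2p^k\alpha$-competitive
on~$M$.
\end{proof}

\end{document}
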